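\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\Ot}{\tilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{The Onset of Cued Synfire Replay in Weakly Heterogeneous QIF Networks:
Sharp Coupling Thresholds and Chaotic Rhythms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Onset of Cued Synfire Replay in QIF Networks}
\institute{}
\maketitle

\begin{abstract}
Synfire chains are a standard model of precisely timed neural sequences.
Shimizu and Toyoizumi showed numerically that a ring of quadratic
integrate-and-fire (QIF) assemblies sustains one without delays or adaptation,
provided the sequential coupling $J_1$ is strong enough. We ask how weak this
coupling can be. We study their firing-rate equations for a fixed number
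$P\ge3$ of assemblies, cued from rest by one kick, with median excitability
$-1$ and heterogeneity $\Delta\to0$. Near the onset of propagation, we prove
that successive sharp volleys obey an explicit one-dimensional map, with an
error per step that is uniform along the sequence. For fixed recurrent coupling
$J_2\ge0$, endless replay sets in at
\[
J_1=\tfrac{2P}{P-1}\Bigl[1+(1+o(1))
\sqrt{\tfrac{2}{\pi}\bigl(1+\tfrac1P\bigr)\Delta\ln\tfrac1\Delta}\,\Bigr].
\]
Below this value, and away from a discrete set of transitions, the ring recalls
an exactly determined number of items and returns to rest. For large $P$,
recalling $n$ items requires a fraction $\cos(\pi/n)$ of the square-root margin.
For $P\ge8$ and $J_2=2\ln(1/\Delta)+O(1)$, we construct rings that replay
forever on a margin of only $O(\sqrt\Delta)$. They are chaotic in the
topological sense: the stored order is always kept, while the strength of the
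cue selects among uncountably many rhythms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many circuits activate groups of neurons in a reproducible order. Examples
include the premotor bursts that accompany birdsong \cite{hahnloser} and the
reactivation of place cells during sleep \cite{lee}. A model of such activity
should say how much synaptic drive a sequence needs, how far the sequence gets
with less, and whether its timing is as reproducible as its order.

The available theories answer parts of these questions. Pulse-packet analyses
follow the size and width of a spike volley from group to group, but obtain the
transmission map numerically \cite{diesmann,cateau}. Travelling-wave theories
locate propagation failure analytically, for identical neurons that fire once
\cite{ermentrout,bressloff,nissel}. Event-driven maps are exact for identical
QIF neurons \cite{dipoppa}, and so leave out the dispersion caused by unequal
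excitabilities.

Shimizu and Toyoizumi \cite{st} introduced a model that includes this
dispersion in a few ordinary differential equations. They store a cyclic
sequence in a heterogeneous QIF network with a temporally asymmetric Hebbian
rule and apply the exact reduction of Montbri\'o, Paz\'o and Roxin \cite{mpr}.
They determine the linear stability of the homogeneous equilibria analytically.
Synfire propagation is shown by simulation and explained by a computed
pulse-packet map, whose stable fixed point makes all volleys alike. The
coupling needed for propagation is left undetermined.

Here we derive the transmission map from their equations, for weak
heterogeneity, coupling near onset, and replay cued from rest
(Theorem~\ref{thm:map}). If the recurrent coupling is at most
$\gamma\ln(1/\Delta)$ with $\gamma<2$, the map gives matching lower and upper
bounds on the coupling needed to recall any given number of items, apart from a
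discrete set of transition values (Theorem~\ref{thm:onset}). At $\gamma=2$ the
picture changes. There we construct rings in which replay never fails, although
the volleys need not settle to a common shape (Theorem~\ref{thm:chaos}).

\section{Model}
\label{sec:model}

\subsection{Excitable QIF neurons}

A QIF neuron obeys $\dot V=V^2+\eta+I(t)$. It fires when $V$ reaches $+\infty$
and restarts from $-\infty$. For $\eta=-1$ it rests at $V=-1$ and has its
threshold at $V=1$. A kick of size $2(1+\eps)$ from rest therefore causes a
spike exactly when the \emph{excess} $\eps$ is positive, and the latency is
$\frac12\ln(1+1/\eps)$.

\subsection{Firing-rate equations of the ring}

The network of \cite{st} consists of $P$ disjoint assemblies, indexed modulo
$P$. Excitabilities are Lorentzian with median $\bar\eta<0$ and half-width
$\Delta$. The rate $r_k$ and median voltage $v_k$ of assembly $k$ satisfy the
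firing-rate equations (FREs)
\begin{subequations}\label{eq:fre}
\begin{align}
\dot r_k&=\Delta/\pi+2r_kv_k,\\
\dot v_k&=v_k^2+\bar\eta+J_1(r_{k-1}-\bar r)+J_2r_k-(\pi r_k)^2,
\end{align}
\end{subequations}
where $\bar r=P^{-1}\sum_lr_l$. Here $J_1$ sets both the sequential excitation
and the global inhibition, and $J_2$ is the recurrent coupling. We take
$\bar\eta=-1$. The general case follows by measuring $r_k$, $v_k$, $J_1$, $J_2$
and inverse time in units of $\sqrt{|\bar\eta|}$, and $\Delta$ in units of
$|\bar\eta|$.

The net weight from an assembly to its successor is $J_1(1-1/P)$. We compare it
with the threshold kick by defining the \emph{margin} $\alpha$ through
\begin{equation}\label{eq:margin}
J_1=\frac{2P}{P-1}\,(1+\alpha).
\end{equation}
At $\alpha=0$, a perfectly synchronous volley just lifts a resting neuron of
median excitability to threshold.

\subsection{Weak heterogeneity and the cue}

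Fix $P\ge3$ and $M\ge2$, and let $\Lambda=\ln(1/\Delta)$. We write $\Ot(X)$ for
a quantity bounded in absolute value by $C\Lambda^CX$, where $C$ depends only
on $P$ and $M$. For $0\le J_2\le M\Lambda$ and small $\Delta$, the FREs have a
homogeneous \emph{rest state}
\begin{equation}\label{eq:rest}
v^*=-1+\Ot(\Delta),\qquad \pi r^*=\Delta/2+\Ot(\Delta^2).
\end{equation}
A \emph{cue} of excess $\eps_1$ finds the ring at rest and raises $v_1$ by
$2(1+\eps_1)$ at time $t_1=0$. There is no further input.

We follow the response recursively. Given $t_k$, let $T_k$ be the first zero of
$v_k$ after $t_k$, which will mark the centre of the $k$th volley. Set
\begin{equation}\label{eq:excess}
t_{k+1}=T_k+\Lambda/8,\qquad
\eps_{k+1}=\tfrac12\Delta^{1/4}\bigl(v_{k+1}(t_{k+1})-1\bigr).
\end{equation}
To leading order, assembly $k+1$ then behaves as if it had received a single
kick of excess $\eps_{k+1}$ at time $T_k$. The index of $t_k$, $T_k$ and
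$\eps_k$ counts volleys and is not reduced modulo $P$.

\section{Results}
\label{sec:results}

We first show that one number, the excess, governs the passage from each volley
to the next. We then use this reduction to locate the onset of replay and to
construct irregular rhythms. The proofs are in Appendices~\ref{app:map}
and~\ref{app:orbits}.

\subsection{A one-dimensional map for the volleys}

A dispersed volley has a different effect from an instantaneous one. The loss
of excess is given by
\begin{equation}\label{eq:G}
G(\eps)=\frac{\Delta}{\pi\eps}
\left[\ln\frac{\eps}{\Delta}+\frac{P}{2(P-1)}-\frac{J_2}{4}\right].
\end{equation}

\begin{theorem}\label{thm:map}
Let $\Delta$ be sufficiently small in terms of $P$ and $M$, and assume
\[
|\alpha|\le\Lambda\sqrt\Delta,\qquad 0\le J_2\le M\Lambda,\qquad
\sqrt\Delta/\Lambda\le\eps_1\le M.
\]
Let $k\ge1$, and suppose that $\eps_2,\dots,\eps_k$ lie in
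$[\sqrt\Delta/\Lambda,\Lambda\sqrt\Delta]$. Then $T_k$ exists, and the
following hold uniformly in $k$.
\begin{enumerate}
\item[(a)] On $[t_k,t_{k+1}]$, assembly $k$ emits the volley
\[
\pi r_k(t)=\bigl(1+\Ot(\Delta^{1/8})\bigr)
\frac{\sigma_k}{\sinh^2(t-T_k)+\sigma_k^2}+\Ot(\Delta),
\]
of width $\sigma_k=\Delta/(4\eps_k)+\Ot(\Delta^{5/8})$. All other rates stay
below $\Delta^{5/8}$. For $k\ge2$ the lag is
$T_k-T_{k-1}=\frac12\ln(1/\eps_k)+\Ot(\Delta^{1/8})$.
\item[(b)] The next excess depends continuously on the cue, and
\begin{equation}\label{eq:map}
\boxed{\;\eps_{k+1}=\alpha-\frac{\eps_k}{P}-G(\eps_k)+\Ot(\Delta^{5/8}).\;}
\end{equation}
For $k=1$ the term $\eps_k/P$ is absent.
\item[(c)] If $\eps_{k+1}\le-\sqrt\Delta/\Lambda$, all rates are
$\Ot(\sqrt\Delta)$ from $t_{k+1}$ on, and the ring converges to rest.
\end{enumerate}
\end{theorem}

Thus $\eps_k$ fixes the width, the height and the latency of a volley. The term
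$\eps_k/P$ is the inhibition left over from the preceding volley. It is missing
in the first step because the cue recruits no inhibition.

\subsection{Finite replay and the onset of endless replay}

Suppose that $0\le J_2\le\gamma\Lambda$ for a fixed $\gamma\in(0,2)$. For small
$\Delta$ this covers every fixed $J_2\ge0$. Put
\[
h=\sqrt{\frac{\Delta\,(2\Lambda-J_2)}{4\pi}},\qquad
\alpha=ch,\qquad \eps_k=hx_k.
\]
As $\Delta\to0$, the map \eqref{eq:map} becomes
\begin{equation}\label{eq:fc}
f_c(x)=c-\frac1x-\frac xP.
\end{equation}
It has a positive fixed point exactly when $c\ge c_\infty:=2\sqrt{1+1/P}$. We
denote the larger fixed point by $x_+$.

\begin{theorem}\label{thm:onset}
There are numbers $-\infty=c_1<c_2=0<c_3<\cdots$, depending only on $P$, with
\begin{equation}\label{eq:cos}
\lim_{n\to\infty}c_n=c_\infty,\qquad
\lim_{P\to\infty}c_n=2\cos\frac\pi n\quad(n\ge2),
\end{equation}
and with the following property. Fix $P\ge3$, $\gamma\in(0,2)$,
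$c\in\mathbb R$ and $\eps_1>0$. Let $0\le J_2\le\gamma\Lambda$ and $\alpha=ch$,
and let $\Delta$ be sufficiently small.
\begin{enumerate}
\item[(a)] If $c_n<c<c_{n+1}$, the ring emits exactly $n$ volleys, in the
stored order, and converges to rest. The conclusion with $n=1$ also holds for
every $\alpha\in[-1,-h]$.
\item[(b)] If $c>c_\infty$, the ring emits volleys in the stored order forever,
and
\[
\limsup_{k\to\infty}\Bigl|T_k-T_{k-1}-\tfrac12\ln\frac1{hx_+}\Bigr|
\longrightarrow0\qquad(\Delta\to0).
\]
The FREs also have a periodic solution made of such volleys, with
$r_{k+1}(t+\tau)=r_k(t)$ for some $\tau>0$.
\item[(c)] If $c<c_\infty$ and the cue is instead $\eps_1=hx_1$, with $x_1>0$
fixed and outside a finite set that depends on $c$ and $P$, the ring again
emits finitely many volleys and converges to rest.
\end{enumerate}
\end{theorem}

Parts (a) and (c) are the lower bound, and part (b) matches it. Endless replay
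begins at the margin
\begin{equation}\label{eq:onset}
\alpha_\infty=c_\infty h
=\sqrt{\frac{P+1}{\pi P}\,\Delta\Bigl(2\ln\frac1\Delta-J_2\Bigr)},
\end{equation}
up to a factor $1+o(1)$. The thresholds are the same for every fixed cue, so a
stronger cue buys no additional items. By \eqref{eq:cos}, a long ring needs
$\alpha_\infty/2$ to recall three items, $\alpha_\infty/\sqrt2$ to recall four,
and $\alpha_\infty\cos(\pi/n)$ to recall $n$.

The lag at onset is only logarithmically long. As $c\downarrow c_\infty$, the
fixed point $x_+$ tends to $(1+1/P)^{-1/2}$, so the lag is asymptotic to
$\frac14\ln(1/\Delta)$. By contrast, the latency of a single neuron diverges at
its threshold.

\subsection{Chaotic rhythms under strong recurrence}

When $J_2$ is within $O(1)$ of $2\Lambda$, the two large terms in \eqref{eq:G}
cancel. The loss $G$ then changes sign on the scale $\eps\asymp\sqrt\Delta$, so
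that a broad volley can drive its successor harder than a sharp one. To use
this, set
\begin{equation}\label{eq:chaospar}
h_0=\sqrt{\frac{\Delta}{24\pi}},\qquad
\alpha=\Bigl(9.7+\frac3P\Bigr)h_0,\qquad
J_2=2\ln\frac1{24\pi\Delta}+\frac{2P}{P-1}.
\end{equation}
Call the $k$th volley \emph{low} if $\eps_k/h_0\in[1,2.5]$ and \emph{high} if
$\eps_k/h_0\in[3,9]$. By Theorem~\ref{thm:map}(a), the two kinds can be told
apart in the firing rates. A high volley is taller than a low one by a factor
of at least $1.2-o(1)$, and it follows its predecessor sooner.

\begin{theorem}\label{thm:chaos}
Fix $P\ge8$, choose the parameters \eqref{eq:chaospar}, and let $\Delta$ be
sufficiently small in terms of $P$ and $M$.
\begin{enumerate}
\item[(a)] After every cue with $h_0\le\eps_1\le M$, the ring emits volleys in
the stored order forever.
\item[(b)] Let $n_1,n_2,\dots$ be any sequence of positive integers. There is a
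cue $\eps_1\in[h_0,3h_0]$ for which the first volley is followed by one high
volley, $n_1$ low volleys, one high volley, $n_2$ low volleys, and so on.
\end{enumerate}
\end{theorem}

A single autonomous ring therefore produces uncountably many aperiodic rhythms.
The number of distinguishable rhythms of length $n$ grows at least like the
Fibonacci numbers, which is the sense in which we call the ring chaotic. Its
margin is smaller than the onset for fixed $J_2$ by a factor of order
$\sqrt\Lambda$.

\section{Discussion}
\label{sec:discussion}

For weak heterogeneity and replay cued from rest, we obtained three results on
the ring of \cite{st}.
\begin{itemize}
\item \textbf{Reduction:} Near onset, sharp volleys follow the scalar map
\eqref{eq:map}, which accounts for both recurrence and global inhibition.
\item \textbf{Thresholds:} For $0\le J_2\le\gamma\Lambda$ with $\gamma<2$, and
away from the transition values, $n$ items need the margin $c_nh$ and endless
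replay needs $c_\infty h$.
\item \textbf{Irregular timing:} For $P\ge8$ and suitable
$J_2=2\Lambda+O(1)$, a fixed order coexists with chaotic heights and lags.
\end{itemize}

\paragraph{Relation to earlier work.}
The idea of iterating a map on volleys comes from the pulse-packet analysis of
Diesmann, Gewaltig and Aertsen \cite{diesmann}, which \cite{st} applies with
Gaussian inputs. In Theorem~\ref{thm:map} the shape of the volley is derived
and the error is bounded. Failure through the merger of a fast and a slow wave
is familiar from integrate-and-fire continua \cite{ermentrout,bressloff}.
Nissel et al.\ \cite{nissel} study it with an exact scalar law for the speed,
and find an inverse-square relation between survival length and distance from
the fold. The cosine law has the same scaling for large $n$. In those models
the state is the speed of a front of identical neurons, whereas here failure is
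caused by dispersion inside each assembly. Uneven propagation is also known in
the form of the lurching waves produced by synaptic delays \cite{golomb}, but
\eqref{eq:fre} has no delay. Our proof of Theorem~\ref{thm:chaos}(b) uses the
nested-interval argument of Li and Yorke \cite{liyorke}. We know of no earlier
derivation of \eqref{eq:map} or of its consequences.

\paragraph{Mechanisms.}
A small excess $\eps$ keeps an assembly near threshold for a long time, which
spreads its spikes over a width $\sigma\approx\Delta/(4\eps)$. The Lorentzian
flanks of that volley cost the successor about $(4/\pi)\sigma\ln(1/\sigma)$ of
its excess. Balancing the excess against this loss gives the scale
$\sqrt{\Delta\Lambda}$. Recurrence works in the opposite direction, because it
adds $J_2\sigma/\pi$ spikes per neuron to the volley (see \eqref{eq:area}).
With $\sigma$ of order $\sqrt\Delta$, gain and loss cancel at
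$J_2\approx2\Lambda$.

\paragraph{Implications for replay.}
The transient events in \cite{st} are ended by a waning external drive.
Theorem~\ref{thm:onset}(a) shows that the same equations can end a sequence
unaided, at a length set by the coupling. The excess decreases from the second
volley on, so the volleys broaden and slow down before they stop. Formula
\eqref{eq:onset} also limits robustness: heterogeneity $\Delta$ must be paid
for with a margin much larger than $\Delta$.

\paragraph{Limitations and open questions.}
The theorems concern the FREs, not finite spiking networks. They are
asymptotic, and we give no explicit bound on how small $\Delta$ must be. They
do not cover the synfire simulation of \cite{st}, which has $\Delta=0.2$ and
$J_1=J_2\approx6.7$ in our units. At $c=c_n$, and at the exceptional cues of
Theorem~\ref{thm:onset}(c), an assembly lands too close to threshold for the
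limiting map to decide its fate. We make no claim about those cases, or about
arbitrary initial states. We have not proved that the periodic solution is
unique or asymptotically stable, or that typical cues in
Theorem~\ref{thm:chaos} give aperiodic rhythms.

\section{Conclusion}
\label{sec:conclusion}

In a weakly heterogeneous QIF ring, the onset of cued synfire replay can be
computed from an explicit scalar map. With fixed recurrence, the sequential
coupling can be lowered to within a margin of order
$\sqrt{\Delta\ln(1/\Delta)}$ of the single-neuron threshold, and we have found
the sharp constant. Logarithmically strong recurrence permits a smaller margin
and allows one stored order to be played in uncountably many rhythms.

\appendix
\numberwithin{equation}{section}

\section{Derivation of the volley map}
\label{app:map}

We treat in turn the assembly that fires, the assemblies that receive its
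volley, and the return to rest. Throughout,
\[
R=\pi r,\qquad \lambda=\Delta^{1/4},\qquad L=\Lambda/8,\qquad g=J_1/P,
\]
so that $e^{-2L}=\lambda$. The symbol $\delta$ denotes any quantity of size
$\Ot(\lambda^{1/2})$. It may depend on $t$ and may change between occurrences.
Integration over a time $O(\Lambda)$ preserves $\Ot$ bounds. In each lemma, the
constants in the conclusion depend only on those in the hypotheses.

\paragraph{The firing assembly.}

\begin{lemma}\label{lem:fire}
Let $j=O(\Lambda)$, let $p(t)=\Ot(\lambda^{5/2})$ be continuous, and consider
\[
\dot R=\Delta+2Rv,\qquad \dot v=v^2-R^2-1+jR+p.
\]
Assume that the initial data satisfy
\[
\lambda^2/\Lambda\le v_0-1\le3M,\qquad \Delta/4\le R_0\le2\lambda^3,\qquad
R_0/(v_0-1)=\Ot(\lambda^2),
\]
and define $L_0$ by $\coth L_0=v_0$. Then $v$ first vanishes after a time
$L'=L_0+\delta$, and does so transversally. Take this moment as $t=0$. On
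$[-L',L]$,
\begin{align}
R&=(1+\delta)\frac{\sigma}{\sinh^2t+\sigma^2}+\Ot(\Delta),\label{eq:shape}\\
\sigma&=(1+\delta)\Bigl[\frac{R_0}{v_0^2-1}
+\Delta\int_0^{L_0}\sinh^2s\,ds\Bigr]=\Ot(\lambda^2),\label{eq:sigma}
\end{align}
and $v(L)=-1+O(\lambda)$, $R(L)=\Ot(\lambda^3)$. Moreover, the function
\[
m(t)=\int_{-L'}^tr(s)\,ds-\mathbf 1_{t\ge0}
\]
satisfies $|m|\le1$, $m(L)=\Ot(\lambda^2)$, $\int_{-L'}^L|m|=\Ot(\lambda^2)$,
and
\begin{equation}\label{eq:efficacy}
\int_{-L'}^Le^{-2|t|}(r+2m^2)\,dt
=1-\frac{4\sigma}{\pi}\Bigl[\ln\frac1{4\sigma}+\frac12-\frac{\pi j}4\Bigr]
+\Ot(\lambda^{5/2}).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: variables that stay regular at the spike.}
We use a damped version of the classical linearization of the Ermakov--Pinney
equation \cite{pinney}. Let $S$ solve $\dot S=\Delta S/R$ with initial value
$S_0=R_0/(v_0^2+R_0^2-1)$, and put
\[
Y=S/R,\qquad Q=vY,\qquad K=(v^2+R^2-1)Y.
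\]
Initially $K=1$ and $Y\le\Lambda/(2\lambda^2)$. Direct computation gives
\begin{equation}\label{eq:lift}
\begin{gathered}
\dot S=\Delta Y,\qquad \dot Y=-2Q,\qquad \dot Q=-K-2Y+pY+jS,\\
\dot K=2\Delta S+2pQ+2jSv,\qquad Q^2+S^2=Y(Y+K).
\end{gathered}
\end{equation}

Consider the longest initial interval, of length at most $\Lambda$, on which
$|K-1|\le1/2$ and $Y\le\Lambda/\lambda^2$. On it $S$ increases,
$S=\Ot(\lambda^2)$ and $|Q|\le Y+K$. Since $S_0$ is at least a constant times
$\Delta$, the last identity in \eqref{eq:lift} gives $Y\ge\lambda^{11}$. Hence
the solution stays bounded and $\ln R=O(\Lambda)$. We have
$2Sv=S\,\frac{d}{dt}\ln R-\dot S$, so integration by parts yields
$\int2jSv\,dt=\Ot(\lambda^2)$. Also $pQ=\Ot(\lambda^{1/2})$. Therefore
$K=1+\delta$.

\emph{Step 2: the profile.}
Because $(K+2Y)^2=K^2+4Q^2+4S^2$, we obtain
\[
K+2Y=(1+\delta)\sqrt{1+4Q^2},\qquad
\frac{d}{dt}\arsinh(2Q)=-2(1+\delta).
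\]
Initially $2Q=(1+\delta)\sinh2L_0$, and $L_0$ lies between a positive constant
and $\Lambda/3$. While $Q>0$, $Y$ decreases, so the interval of Step~1 cannot
end. Thus $Q$, and with it $v$, crosses zero transversally after a time
$L'=L_0+\delta$. Measuring time from this crossing, we find
\[
Q=-\tfrac{1+\delta}2\sinh2t,\qquad Y+K=(1+\delta)\cosh^2t,
\]
and then $Y=(Q^2+S^2)/(Y+K)=(1+\delta)(\sinh^2t+S^2)$. In particular
$Y\le1/\lambda$ for $0\le t\le L$, so the interval of Step~1 contains
$[-L',L]$.

Define $\sigma=S(0)$. Integrating $\dot S=\Delta Y$ gives \eqref{eq:sigma}.
Since $Y$ increases with $|t|$ on each side of $0$,
\begin{equation}\label{eq:S}
|S(t)-\sigma|\le\Delta|t|\,Y(t).
\end{equation}
Hence $Y=(1+\delta)(\sinh^2t+\sigma^2)$ and $R=\sigma/Y+\Ot(\Delta)$, which is
\eqref{eq:shape}. The values at $t=L$ follow from \eqref{eq:shape} and
$v^2=1-R^2+K/Y$.

\emph{Step 3: the area.}
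The profile alone gives only $\int R=\pi+\delta$ and
$\int R\sech^2t=\pi+\delta$. For more precision, let
$\psi=\arg(Q+iS)=\arg(v+iR)\in(0,\pi)$. By \eqref{eq:lift},
\begin{equation}\label{eq:angle}
R=\dot\psi-\frac{\Delta Q+S(1-p-jR)}{Y+K}.
\end{equation}
Here $\Delta|Q|/(Y+K)\le\Delta$, and \eqref{eq:S} gives
$S/(Y+K)=(1+\delta)\sigma\sech^2t+\Ot(\Delta)$. Both $\psi(-L')$ and
$\pi-\psi(L)$ are $\Ot(\lambda^3)$. By \eqref{eq:sigma}, so are
$\sigma e^{-2L'}$ and $\sigma e^{-2L}$, which bounds the error in extending
the explicit integrals below to the whole line. Integrating \eqref{eq:angle},
we get
\begin{equation}\label{eq:area}
\int_{-L'}^Lr\,dt=1-\frac{2\sigma}\pi+j\sigma+\Ot(\lambda^{5/2}).
\end{equation}
Integrating only up to $t\ne0$ gives $\pi m=\arctan(S/Q)+\Ot(\lambda^2)$. With
\eqref{eq:S} this becomes
\begin{equation}\label{eq:m}
|m(t)|=\frac{1+\delta}{\pi}\arctan\frac{2\sigma}{\sinh2|t|}+\Ot(\lambda^2),
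\end{equation}
which proves the three bounds on $m$.

\emph{Step 4: two integrals.}
We have
\begin{align*}
\int_0^\infty\frac{1-e^{-2t}}{\sinh^2t+\sigma^2}\,dt
&=2\ln\frac1{2\sigma}+O(\sigma^{1/2}),\\
\int_0^\infty e^{-2t}\arctan^2\frac{2\sigma}{\sinh2t}\,dt
&=\pi\sigma\ln2+O(\sigma^{3/2}).
\end{align*}
To see this, split both at $t=\sqrt\sigma$. The first integrand is
$2t(1+O(t))/(t^2+\sigma^2)$ on the inner part and $4(1+O(\sigma))/(e^{2t}-1)$
on the outer part. The second is $(1+O(t))\arctan^2(\sigma/t)$ on the inner
part and at most $\sigma^2/t^2$ on the outer part, and
$\int_0^\infty\arctan^2(1/x)\,dx=\pi\ln2$. By \eqref{eq:shape} and
\eqref{eq:m}, up to errors $\Ot(\lambda^{5/2})$,
\[
\int_{-L'}^L(1-e^{-2|t|})\,r\,dt=\frac{4\sigma}\pi\ln\frac1{2\sigma},\qquad
\int_{-L'}^Le^{-2|t|}m^2\,dt=\frac{2\sigma\ln2}\pi.
\]
Together with \eqref{eq:area}, this gives \eqref{eq:efficacy}.\qed
\end{proof}

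\paragraph{The receiving assemblies.}
In the next lemma, $r$, $m$ and $L'$ refer to the volley of
Lemma~\ref{lem:fire}. The pair $(U,u)$ stands for the variables $(R,v)$ of a
different assembly.

\begin{lemma}\label{lem:receive}
Let $p(t)=\Ot(\lambda^{5/2})$ be continuous, and on $[-L',L]$ consider
\[
\dot U=\Delta+2Uu,\qquad \dot u=u^2-1+w\,r(t)+p,
\]
with $u(-L')=-1+d$, $|d|\le\lambda^{3/4}$, and
$U(-L')=\rho\in[0,\lambda^{11/4}]$.
\begin{enumerate}
\item[(i)] Suppose that $w=-g$ with $0\le g=O(1)$, that
$de^{-2L'}=O(\lambda)$, and that $\rho e^{-2L'}=O(\lambda^3)$. Then
\[
U(L)=O(\Delta),\qquad u(L)=-1-\frac{2g}{2+g}\lambda+\Ot(\lambda^2).
\]
\item[(ii)] Suppose that $w=2(1+\alpha)$ with $\alpha=\Ot(\lambda^2)$, that
$d=O(\lambda)$ and $de^{-2L'}=\Ot(\lambda^2)$, and that
$(\rho-\Delta/2)e^{-2L'}=\Ot(\lambda^{19/4})$. Then
$U(L)=\lambda^3+\Ot(\lambda^{15/4})$ and
\begin{equation}\label{eq:next}
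\frac\lambda2\bigl(u(L)-1\bigr)=\alpha+\frac d2e^{-2L'}
+\int_{-L'}^Le^{-2|t|}(r+2m^2)\,dt-1+\Ot(\lambda^{5/2}).
\end{equation}
\end{enumerate}
In both cases $u$ is bounded and $U\le3\lambda^{11/4}$ on $[-L',L]$.
\end{lemma}

\begin{proof}
Let $w_0=-g$ in case (i) and $w_0=2$ in case (ii). Let $u^0$ be the response of
$\dot u=u^2-1$, at rest for $t<0$, to a kick $w_0$ at $t=0$. In case (ii),
$u^0=\operatorname{sgn}t$. In case (i),
\[
u^0(t)=-\frac{1+\beta e^{-2t}}{1-\beta e^{-2t}}\quad(t\ge0),\qquad
\beta=\frac g{2+g}.
\]
The kernel $\Phi(t,s)=\exp(2\int_s^tu^0)$ is at most $e^{-2(t-s)}$ in case (i)
and equals $e^{2|t|-2|s|}$ in case (ii).

Put $D=u-u^0$ and $E=D-w_0m$. Then $E$ is continuous at $0$, $E(-L')=d$, and
$\dot E=2u^0D+D^2+(w-w_0)r+p$. Consequently
\[
|\dot E-2u^0E|\le2E^2+\phi,\qquad \phi=C|m|+|w-w_0|\,r+|p|,
\]
where $\int\phi=\Ot(\lambda^2)$. As long as $|E|\le\lambda^{1/2}$, the
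quadratic term changes the growth rate by at most $2\lambda^{1/2}$. Gronwall's
inequality then gives
\[
|E(t)|\le2|d|\,\Phi(t,-L')+2\int_{-L'}^t\Phi(t,s)\phi(s)\,ds.
\]
In case (i) the right side is at most $2|d|e^{-2(t+L')}+\Ot(\lambda^2)$. In
case (ii) it is both $\Ot(\lambda)$ and $\Ot(\lambda^2)e^{2|t|}$. So $|E|$
never reaches $\lambda^{1/2}$, and these bounds hold on all of $[-L',L]$. This
gives $u(L)$ in case (i).

In both cases $\int|D|=\Ot(\lambda^{3/4})$, so
\[
U(t)=\bigl(1+\Ot(\lambda^{3/4})\bigr)
\Bigl[\rho\,\Phi(t,-L')+\Delta\int_{-L'}^t\Phi(t,s)\,ds\Bigr].
\]
All claims about $U$ follow. In particular, in case (ii) the bracket at $t=L$
equals $\lambda^{-1}[(\rho-\Delta/2)e^{-2L'}+\Delta(1-\lambda/2)]$.

Finally, in case (ii), $D$ jumps by $-2$ at $t=0$, and elsewhere
\[
\frac{d}{dt}\bigl(e^{-2|t|}D\bigr)=e^{-2|t|}\bigl(wr+D^2+p\bigr).
\]
The bounds on $E$ and $m$ give
$\int e^{-2|t|}D^2=4\int e^{-2|t|}m^2+\Ot(\lambda^3)$. Integrating the identity
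and using $\alpha\int e^{-2|t|}r=\alpha+\Ot(\lambda^{5/2})$ yields
\eqref{eq:next}.\qed
\end{proof}

\paragraph{Return to rest.}

\begin{lemma}\label{lem:rest}
Let $0\le J_1=O(1)$ and $0\le J_2\le M\Lambda$. Suppose that at some time one
assembly has $\lambda/\Lambda\le1-v_k\le3$ and $R_k\le2\lambda^3$, while all
others have $|v_l+1|\le\lambda^{3/4}$ and $R_l\le\lambda^{11/4}$. Then all
rates remain $\Ot(\lambda^2)$, and the ring converges to rest.
\end{lemma}

\begin{proof}
As long as every $R_l\le\lambda^{3/2}$, we have $\dot v_l=v_l^2-1+p_l$ with
$p_l=\Ot(\lambda^{3/2})$. The interval $[-2,-1/2]$ is then forward invariant
for $v_l$, and in it $\dot R_l\le\Delta-R_l$. Only $v_k$ can start outside this
interval. Put $z=1-v_k$. While $z\le3/2$, we have
$\dot z=z(2-z)-p_k\ge z/4$, so $v_k$ enters the interval within a time
$O(\Lambda)$. Until then,
\[
\frac{d}{dt}\frac{R_k}{z}=\frac\Delta z+\frac{R_k}{z}\Bigl(\frac{p_k}z-z\Bigr)
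\le\Ot(\lambda^3)+\Ot(\lambda^{1/2})\frac{R_k}{z}.
\]
Since $R_k/z\le2\Lambda\lambda^2$ initially, $R_k$ stays $\Ot(\lambda^2)$. So
no $R_l$ ever reaches $\lambda^{3/2}$.

For convergence, put $a_l=v_l-v^*$ and $b_l=R_l-\pi r^*$. Then
\[
\dot b_l=2v_lb_l+2\pi r^*a_l,\qquad
\dot a_l=(v_l+v^*)a_l+O(\Lambda)\max_i|b_i|.
\]
Let $\bar a$ and $\bar b$ be the upper limits of $\max_l|a_l|$ and
$\max_l|b_l|$ as $t\to\infty$. Both are finite. Since eventually
$v_l\le-1/2$, we have $\bar b\le O(\Delta)\bar a$ and
$\bar a\le O(\Lambda)\bar b$. Hence $\bar a=\bar b=0$.\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:map}.}
Say that the ring is \emph{armed at $k$ with excess $\eps$} if
\begin{equation}\label{eq:armed}
\begin{aligned}
&v_k=1+2\eps/\lambda, &&|R_k-\lambda^3|\le\lambda^{7/2},\\
&|v_{k+1}+1+2\lambda/P|\le\lambda^{3/2},\quad &&0\le R_{k+1}\le\lambda^{15/4},\\
&|v_l+1|\le\lambda^{3/4}, &&0\le R_l\le\lambda^{11/4}\quad(l\ne k,k+1).
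\end{aligned}
\end{equation}
We start either from the cued state, with $k=1$ and $\eps=\eps_1$, or from any
state armed at $k$ with $\lambda^2/\Lambda\le\eps\le\Lambda\lambda^2$. We show
that the ring is armed at $k+1$ at time $T_k+L$. Since \eqref{eq:armed}
contains no hidden constants, induction then gives estimates that are uniform
in $k$.

Assembly $k$ obeys the equations of Lemma~\ref{lem:fire} with $\pi j=J_2-g$.
The others obey those of Lemma~\ref{lem:receive}, with $w=J_1-g=2(1+\alpha)$
for assembly $k+1$ and $w=-g$ for the rest. Each perturbation $p$ collects
terms that involve only the rates $R_l$ with $l\ne k$. It is
$\Ot(\lambda^{5/2})$ as long as these are at most $\lambda^{5/2}$.

We check the initial conditions. Both starting states satisfy the hypotheses of
Lemma~\ref{lem:fire}. From an armed state,
\[
e^{-2L'}=(1+\delta)\,\eps/\lambda=\Ot(\lambda),\qquad
\sigma=(1+\delta)\,\Delta/(4\eps).
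\]
So the hypotheses of Lemma~\ref{lem:receive} hold, and for assembly $k+1$ we
have $\frac d2e^{-2L'}=-\eps/P+\Ot(\lambda^{5/2})$. From the cued state,
\eqref{eq:rest} gives $d=\Ot(\Delta)$ and $\rho=\Delta/2+\Ot(\Delta^2)$, so
these hypotheses hold again. In this case \eqref{eq:sigma} reads
\[
\sigma=(1+\delta)\frac\Delta4\bigl(e^{2L_0}-1-2L_0\bigr)
=(1+\delta)\frac{\Delta}{4\eps_1}+\Ot(\Delta).
\]
In both cases $\sigma=\Delta/(4\eps)+\Ot(\lambda^{5/2})$.

Take any time up to which the solution exists and $R_l\le\lambda^{5/2}$ for
$l\ne k$, and continue each perturbation as a constant beyond that time. The
two lemmas apply to the resulting equations. They keep the solution bounded and
give the stronger bound $R_l\le3\lambda^{11/4}$. By continuity, the true
solution therefore satisfies $R_l\le\lambda^{5/2}$ until $T_k+L$, and the
lemmas apply to it.

At $T_k+L$, assembly $k+1$ satisfies the first line of \eqref{eq:armed} by
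Lemma~\ref{lem:receive}(ii). Assembly $k$ satisfies the third line by
Lemma~\ref{lem:fire}. Since $g=2/(P-1)+\Ot(\lambda^2)$, we have
$g/(2+g)=1/P+\Ot(\lambda^2)$. So Lemma~\ref{lem:receive}(i) shows that all
remaining assemblies satisfy the second line, and hence the third. They include
assembly $k+2$, because $P\ge3$. The ring is thus armed at $k+1$.

Part (a) follows from \eqref{eq:shape} and $T_k-T_{k-1}=L+L'$. For (b), insert
\eqref{eq:efficacy} into \eqref{eq:next}. The right side of
\eqref{eq:efficacy} has derivative $O(\Lambda)$ in $\sigma$, so we may replace
$\sigma$ by $\Delta/(4\eps)$. Together with
$\frac12+\frac g4=\frac P{2(P-1)}+\Ot(\lambda^2)$, this gives \eqref{eq:map}.
The new state depends continuously on the old one because the zero of $v_k$ is
transversal. Part (c) is Lemma~\ref{lem:rest}.\qed

\section{Orbits of the volley map}
\label{app:orbits}

\paragraph{The thresholds $c_n$.}
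Write $b=\sqrt{1+1/P}$, so that $c_\infty=2b$. For $c\ge2b$, let $I=[1/b,c]$.
The map $f_c$ is concave and smaller than $c$ on $(0,\infty)$. Moreover,
\[
f_c(1/b)=\frac1b+(c-2b),\qquad
f_c(c)=\Bigl(1-\frac1P\Bigr)c-\frac1c\ge\frac{3-4P^{-2}}{2b}>\frac1b.
\]
Hence $f_c(I)\subset I$, and $f_c(I)$ lies in the interior of $I$ if $c>2b$.

Define $\hat x_2(c)=c$, and $\hat x_{k+1}=f_c(\hat x_k)$ as long as
$\hat x_k>0$. Both $\hat x_2$ and $\hat x_3=(1-1/P)c-1/c$ increase strictly
with $c$. For $k\ge3$ and $c\le2b$,
\[
\hat x_k\le c-2/\sqrt P<\sqrt P,
\]
and $f_c$ is increasing on $(0,\sqrt P)$. Starting from $c_2=0$, induction
shows that $\hat x_n$ is continuous and strictly increasing on $(c_{n-1},2b]$.
It tends to $-\infty$ at the left end and is positive at $2b$. Let $c_n$ be its
unique zero. Then $c_n<c<c_{n+1}$ holds exactly when $\hat x_2,\dots,\hat x_n$
are positive and $\hat x_{n+1}$ is negative. For all $x>0$,
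\begin{equation}\label{eq:drift}
f_c(x)-x=c-1/x-b^2x\le c-2b.
\end{equation}
So for $c<2b$ every orbit leaves $(0,\infty)$, and therefore $c_n\to2b$.

If $1/P$ is replaced by $0$ and $c=2\cos\theta$, the recursion is solved by
\[
\hat x_k=\frac{\sin k\theta}{\sin(k-1)\theta}.
\]
For $\pi/(n+1)<\theta<\pi/n$, the terms $\hat x_2,\dots,\hat x_n$ are positive
and $\hat x_{n+1}$ is negative. These strict inequalities persist for large
$P$, so that $c_n<2\cos\theta<c_{n+1}$. As this holds for all $n\ge1$ and all
such $\theta$, the second limit in \eqref{eq:cos} follows.

\paragraph{Proof of Theorem~\ref{thm:onset}.}
Choose $M\ge\eps_1$. We have $h\asymp\sqrt{\Delta\Lambda}$, and uniformly for
$x$ in compact subsets of $(0,\infty)$,
\[
\ln(hx/\Delta)=\Lambda/2+O(\ln\Lambda),\qquad G(hx)=(1+o(1))\,h/x.
\]
For such $x_k=\eps_k/h$ with $k\ge2$, Theorem~\ref{thm:map} gives
$x_{k+1}=f_c(x_k)+o(1)$, uniformly in $k$. For a fixed cue,
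$G(\eps_1)=\Ot(\Delta)$, so $x_2=c+o(1)$.

(a) Let $c_n<c<c_{n+1}$. Finitely many iterations give $x_k=\hat x_k+o(1)$ for
$2\le k\le n+1$. Thus $n$ volleys occur. Since $\hat x_{n+1}<0$,
Theorem~\ref{thm:map}(c) applies after the last of them.

Now let $-1\le\alpha\le-h$, and repeat the first step in the proof of
Theorem~\ref{thm:map}. Only assembly $2$ needs a new argument. Its weight is
$w\in[0,2-2h]$. By scalar comparison, its $u$ and $U$ are bounded above by the
solution with the same $r$ and $p$ and with weight $2-2h$. Also $u\ge-2$.
Lemma~\ref{lem:receive}(ii), applied to the comparison solution, gives
$U\le3\lambda^{11/4}$ throughout, $U(L)\le2\lambda^3$ and
$1-u(L)\ge h/\lambda$. Lemma~\ref{lem:rest} then shows that no second volley
occurs and that the ring converges to rest.

(b) For $c>2b$, the set $f_c(I)$ lies in the interior of $I$. Hence $x_k\in I$
for all $k\ge3$ when $\Delta$ is small, and replay never stops. For $x\in I$,
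\[
f_c(x)-x_+=\Bigl(\frac1{xx_+}-\frac1P\Bigr)(x-x_+).
\]
Since $x_+>1/b$, the first factor lies between $-1/P$ and $b/x_+-1/P<1$.
Therefore $\limsup_k|x_k-x_+|=o(1)$, and Theorem~\ref{thm:map}(a) gives the
lag.

The states armed at $1$ with $\eps\in hI$ form a compact box. One step,
followed by a cyclic relabelling of the assemblies, maps this box continuously
into itself. Brouwer's theorem provides a fixed point. Its trajectory satisfies
$r_{k+1}(t+\tau)=r_k(t)$ and has period $P\tau$.

(c) Here $x_2=c-1/x_1+o(1)$. By \eqref{eq:drift}, the limiting orbit leaves
$(0,\infty)$ within a number of steps that is bounded independently of $x_1$.
Since $f_c$ is at most two-to-one, only finitely many $x_1$ make this orbit hit
$0$. For every other $x_1$ it becomes negative, and we conclude as in (a).\qed

\paragraph{Proof of Theorem~\ref{thm:chaos}.}
Now put $x_k=\eps_k/h_0$ and $\ell(x)=24\ln x/x$. The choice
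\eqref{eq:chaospar} makes $G(h_0x)=h_0\ell(x)$. So Theorem~\ref{thm:map} gives
$x_2=9.7+3/P-\ell(x_1)+o(1)$ and, for $k\ge2$,
\[
x_{k+1}=F(x_k)+o(1),\qquad F(x)=9.7-\frac{x-3}P-\ell(x),
\]
uniformly as long as the $x_k$ stay in $[2/3,25]$. The function $\ell$
increases on $(0,e]$ and decreases afterwards, and
\begin{gather*}
\ell(2/3)>-14.6,\quad \ell(2.5)>8.79,\quad \ell(e)<8.83,\quad \ell(3)>8.78,\\
\ell(4)<8.32,\quad \ell(8)<6.24,\quad \ell(9)<5.86.
\end{gather*}

(a) Since $P\ge8$, on the intervals $[2/3,4]$, $[4,8]$ and $[8,25]$ the map $F$
is bounded below by
\[
9.7-\tfrac18-8.83,\qquad 9.7-\tfrac58-8.32,\qquad 9.7-\tfrac{22}8-6.24,
\]
respectively. All three numbers exceed $0.7$. On $[2/3,25]$ we also have
$F<9.7+\frac7{24}+14.6<24.6$. Thus $F$ maps $[2/3,25]$ into its interior. For
$x_1\ge1$ we have $0\le\ell(x_1)<8.83$, so $x_2\in[2/3,25]$. Hence
$x_k\in[2/3,25]$ for all $k\ge2$, and replay never stops.

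(b) Let $I_{\rm low}=[1,2.5]$ and $I_{\rm high}=[3,9]$. The values above give
\begin{equation}\label{eq:cover}
F(1)\ge9.7,\qquad F(2.5)<0.98,\qquad F(3)<0.92,\qquad F(9)>3.
\end{equation}
So the images of the endpoints of $I_{\rm low}$ lie strictly on opposite sides
of both intervals. The images of the endpoints of $I_{\rm high}$ lie strictly
on opposite sides of $I_{\rm low}$.

Let $I_2=I_{\rm high},I_3,I_4,\dots$ be the prescribed sequence of intervals.
No two consecutive ones are high. As $x_1$ runs through $A_1=[1,3]$, the
continuous function $x_2$ goes from above $9.6$ to below $1.4$, so it covers
$I_2$. Suppose that $x_k$ is continuous on a compact interval $A_{k-1}$ of
values of $x_1$, and that it covers $I_k$. Choose a compact subinterval $A_k$
that $x_k$ maps exactly onto $I_k$. By Theorem~\ref{thm:map}, $x_{k+1}$ is
defined and continuous on $A_k$. It takes values within $o(1)$ of the images
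under $F$ of both endpoints of $I_k$. By \eqref{eq:cover} and the intermediate
value theorem, it covers $I_{k+1}$. The error bound is uniform in $k$, so one
smallness condition on $\Delta$ serves for all steps. The nested intervals
$A_k$ have a common point, and the corresponding cue produces the prescribed
rhythm.\qed

\end{document}
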